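\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\begin{center}
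{\bfseries\large Minimax Penalty Scales for Gaussian KL-Unbalanced Optimal Transport\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yang and Zhang showed that, in proportional dimension, sampling noise gives the plug-in transported mass of Gaussian Kullback--Leibler unbalanced optimal transport (KL-UOT) the critical penalty scale $\tau\asymp p$. We determine how far an arbitrary estimator can lower this scale. The inputs are two centered Gaussian probability measures on $\R^p$ with unknown covariances $0\prec\Sigma_i\preceq I$. Both penalties equal $\tau\ge1$, and the sample sizes satisfy $p/n_i\to c_i\in(0,\infty)$. If $1/c_0+1/c_1<1$, uniformly consistent estimation of the mass is possible if and only if $\tau\gg p/\log^2p$. For $\tau\ll p/\log^2p$ the minimax risk then tends to $1/2$, the risk of a constant guess. If $1/c_0+1/c_1>1$, uniformly consistent estimation is possible if and only if $\tau\to\infty$, even when both sample covariances are singular. Off the curve $1/c_0+1/c_1=1$, we also find the threshold under a condition-number bound and, when $\max_ic_i>1$, the order of the minimax risk for all $1\le\tau\le p$. The lower bounds hide small eigenvalues behind a randomly oriented eigenspace shared by the two populations. The matching estimators come from a Stieltjes representation of the squared Bures--Wasserstein distance.
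\end{abstract}

{\small\noindent\textbf{Keywords.} minimax lower bounds; Gaussian unbalanced optimal transport; Bures--Wasserstein distance; rank-deficient sample covariance; Stieltjes functions.\par}

\section{Introduction}

A distance between two covariance matrices is generally not recovered by substituting sample covariances when the dimension is proportional to the sample sizes. Random matrix theory describes the resulting bias~\cite{PMG} and, in many cases, removes it~\cite{CTZM}. The distance relevant to transport is the Bures--Wasserstein distance~\cite{BJL},
\begin{equation}\label{eq:bures}
D:=d_B^2(\Sigma_0,\Sigma_1)=W_2^2\bigl(\N(0,\Sigma_0),\N(0,\Sigma_1)\bigr)
=\tr\Sigma_0+\tr\Sigma_1-2\tr(\Sigma_0\Sigma_1)^{1/2}.
\end{equation}
Tiomoko and Couillet~\cite{TC} estimate $D$ with error $o(p)$ when both aspect ratios are below one and the population spectra are bounded above and away from zero. Their concluding remarks ask about smaller samples and about ill-conditioned populations.

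Unbalanced transport~\cite{LMS} replaces the marginal constraints by penalties. For $\mu_i=\N(0,\Sigma_i)$ and $\tau>0$, its value is
\[
\mathcal U_\tau=\inf_{\gamma\ge0}\Bigl\{\int|x-y|^2\dd\gamma(x,y)+\tau\KL(\gamma_0\mid\mu_0)+\tau\KL(\gamma_1\mid\mu_1)\Bigr\},
\]
where $\gamma_0,\gamma_1$ are the marginals of $\gamma$ and $\KL(f\mu\mid\mu)=\int(f\log f-f+1)\dd\mu$. The total mass $M_\tau\in(0,1]$ of the optimal plan is the \emph{transported mass}. It determines the value through $\mathcal U_\tau=2\tau(1-M_\tau)$. Yang and Zhang solved this problem in closed form~\cite{YZ1} and then derived its random-matrix limits~\cite{YZ2}. In their one-sample identity model the true mass is $1$. At $\tau=p^\alpha$, the plug-in mass tends to $0$ for $0<\alpha<1$, to a number in $(0,1)$ for $\alpha=1$, and to $1$ for $\alpha>1$~\cite[Corollary~5.8]{YZ2}. They also show that a consistent estimator of $D/p$ yields consistency at $\tau\asymp p$~\cite[Corollary~5.9]{YZ2}. The minimax results of~\cite{PII} for unbalanced transport concern maps between densities in fixed dimension, where this scale does not arise.

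We ask whether the scale $\tau\asymp p$ limits every estimator. Suppose that we observe $n_i$ independent draws from $\N(0,\Sigma_i)$, $i=0,1$, with
\begin{equation}\label{eq:regime}
\frac p{n_i}\longrightarrow c_i\in(0,\infty),\qquad
\varrho:=\frac1{c_0}+\frac1{c_1}=\lim\frac{n_0+n_1}p .
\end{equation}
For $\tau\ge1$ and $0\le\lambda\le1/2$, define
\begin{equation}\label{eq:risk}
\Scal_\lambda=\{\Sigma\succ0:\lambda I\preceq\Sigma\preceq I\},\qquad
\Risk_p(\tau,\lambda)=\inf_{\widehat M}\ \sup_{\Sigma_0,\Sigma_1\in\Scal_\lambda}\E|\widehat M-M_\tau|,
\end{equation}
where the infimum is over all estimators. Any known upper spectral bound can be normalized to $1$, because $M_\tau$ is unchanged when $\Sigma_0,\Sigma_1,\tau$ are multiplied by a common factor. The constant estimator $1/2$ shows that $\Risk_p\le1/2$.

We prove four results in this model.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
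\item \textit{A sharp barrier for small pooled samples.} If $\varrho<1$, then $\Risk_p(\tau_p,0)\to0$ if and only if $\tau_p\gg p/\log^2p$, and $\Risk_p(\tau_p,0)\to1/2$ when $\tau_p\ll p/\log^2p$. On $\Scal_0$, no estimator improves the critical exponent $\alpha=1$.
\item \textit{A transition at the pooled sample size.} If $\varrho>1$, then $\Risk_p(\tau_p,0)\to0$ if and only if $\tau_p\to\infty$. For example, at $\tau_p=p^\alpha$ with any $0<\alpha<1$, the risk tends to $1/2$ when $n_0=n_1\sim0.49p$ and to $0$ when $n_0=n_1\sim0.51p$.
\item \textit{The effect of conditioning.} If $\varrho<1$, then $\Risk_p(\tau_p,\lambda_p)\to0$ if and only if $(\lambda_p+\tau_p/p)\log^2(2\tau_p)\to\infty$. Thus the barrier in (i) is already present at condition numbers of order $\log^2p$. Under a fixed positive lower spectral bound, as in~\cite[Assumption~5.1]{YZ2}, every diverging penalty suffices at all aspect ratios.
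\item \textit{Minimax rates.} If $\max_ic_i>1$ and $\varrho\ne1$, then uniformly over $1\le\tau\le p$,
\[
\Risk_p(\tau,0)\asymp\frac1{\log(2\tau)}\quad(\varrho>1),\qquad
\Risk_p(\tau,0)\asymp\min\Bigl\{1,\frac{\sqrt{p/\tau}}{\log p}\Bigr\}\quad(\varrho<1).
\]
\end{enumerate}

The mass is sensitive to $D$ only when $D$ is of order $\tau$. For $\tau\ll p$, one must therefore estimate a small distance between noncommuting, possibly ill-conditioned matrices with small \emph{relative} error. Three arguments are specific to this problem. Theorem~\ref{thm:stieltjes} writes $D=\int x^{-1}\dd\sigma$ for a positive measure whose moments are polynomials in $(\Sigma_0,\Sigma_1)$. Proposition~\ref{prop:precondition} builds a preconditioner from two samples that may each be rank deficient. Proposition~\ref{prop:hide} shows that a shared eigenspace larger than the pooled sample hides all but logarithmically many moments of the remaining spectrum.

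Several of the tools are due to others. The unbiased cycle statistics come from Li, Nguyen and Woodruff~\cite{LNW} and Kong and Valiant~\cite{KV1}. Kong and Valiant~\cite{KV2} combined such statistics with polynomial approximation to estimate a quadratic form in an inverse covariance. Lower bounds from moment-matched priors go back to~\cite{LNS,CL}; see also~\cite{WY}. Recent versions treat quantum spectrum and fidelity estimation~\cite{FOW,LJ,Wang}, where the observation model is different. Lemma~\ref{lem:priors} is a variant of the construction on quadratically spaced nodes in Lee and Jo~\cite[Section~5.3]{LJ}. The second-moment calculation for a randomly oriented spike is standard in covariance testing~\cite{CM,OMH}, and a single spike is used for a Wasserstein lower bound in~\cite{NWR}.

Section~\ref{sec:stieltjes} contains the deterministic representation and Section~\ref{sec:upper} the estimators. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:phase} assembles the phase diagram. A variance calculation is given in Appendix~\ref{app:variance}.

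\section{Stieltjes formulation of the transported mass}\label{sec:stieltjes}

We write $\|\cdot\|$ for the operator norm and $D=d_B^2(\Sigma_0,\Sigma_1)$. Constants denoted by $C$, or implicit in $\lesssim$ and $\asymp$, depend only on $(c_0,c_1)$ and on any parameter shown as a subscript. Bounds involving them hold for all sufficiently large $p$, uniformly in the other parameters. We use three standard properties of the metric $d_B$ on positive-semidefinite matrices:
\begin{gather}
d_B^2(tA,tB)=t\,d_B^2(A,B),\qquad d_B^2(A+A',B+B')\le d_B^2(A,B)+d_B^2(A',B'),\label{eq:subadd}\\
D=\min\bigl\{\|F_0-F_1\|_F^2:\ F_i\in\R^{p\times p},\ F_i^\top F_i=\Sigma_i\bigr\}.\label{eq:factor}
\end{gather}
Subadditivity follows by adding independent optimal couplings. For \eqref{eq:factor}, see~\cite{BJL}.

\subsection{Comparison with balanced transport}

The mass-separation formula~\cite[Proposition~2.1(i)]{YZ2} states that
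\begin{equation}\label{eq:mass}
M_\tau=e^{-\Acal_\tau/(2\tau)},\qquad
\Acal_\tau=\inf_{\nu_0,\nu_1}\bigl\{W_2^2(\nu_0,\nu_1)+\tau\KL(\nu_0\mid\mu_0)+\tau\KL(\nu_1\mid\mu_1)\bigr\},
\end{equation}
where $\nu_0,\nu_1$ range over probability measures with finite second moments. The expansion $\Acal_\tau=D+O(p/\tau)$ of~\cite[Lemma~5.2]{YZ2} is too coarse for slowly growing penalties. We use a multiplicative comparison, which also needs no lower spectral bound.

\begin{lemma}[Dimension-free comparison]\label{lem:compare}
For $\Sigma_0,\Sigma_1\in\Scal_0$ and $\tau>0$,
\[
e^{-D/(2\tau)}\le M_\tau\le e^{-D/(2\tau+8)}\le e^{-D/(2\tau)}+2/\tau .
\]
\end{lemma}

\begin{proof}
Taking $\nu_i=\mu_i$ gives $\Acal_\tau\le D$. Talagrand's inequality~\cite{Tal} states that $W_2^2(\nu,\mu)\le2\KL(\nu\mid\mu)$ for $\mu=\N(0,I)$. Since $\|\Sigma_i^{1/2}\|\le1$, it also holds for $\mu_i$, by a linear change of variables. The triangle and Cauchy--Schwarz inequalities give, for all $\nu_0,\nu_1$,
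\[
D\le\Bigl(1+\frac4\tau\Bigr)\Bigl\{W_2^2(\nu_0,\nu_1)+\frac\tau2W_2^2(\nu_0,\mu_0)+\frac\tau2W_2^2(\nu_1,\mu_1)\Bigr\}.
\]
Hence $D\le(1+4/\tau)\Acal_\tau$. Finally, with $y=D/(2\tau+8)$, we have $e^{-y}-e^{-y(1+4/\tau)}\le4ye^{-y}/\tau\le2/\tau$.
\end{proof}

\subsection{Stieltjes representation}

Let $Q$ be a symmetric matrix with $0\prec\Sigma_i\preceq Q$ for $i=0,1$. For $w,s\ge0$, put
\begin{equation}\label{eq:gG}
g(w)=d_B^2(\Sigma_0+wQ,\Sigma_1+wQ),\qquad
\bS=\begin{pmatrix}\Sigma_0&0\\0&\Sigma_1\end{pmatrix},\qquad
G_s=\begin{pmatrix}Q&sI\\-sI&Q\end{pmatrix}^{-1}.
\end{equation}
In an eigenbasis of $Q$, the matrix $G_s$ is a direct sum of planar rotations multiplied by $(q^2+s^2)^{-1/2}$, where $q$ runs over the eigenvalues of $Q$. Since $\bS\preceq Q\oplus Q$, it follows that
\begin{equation}\label{eq:Gnorm}
\|\bS^{1/2}G_s\bS^{1/2}\|\le\min\{1,\|\bS\|/s\}.
\end{equation}

\begin{theorem}[Stieltjes representation]\label{thm:stieltjes}
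If $0\prec\Sigma_i\preceq Q$, there is a finite nonnegative measure $\sigma$ on $(0,1]$ such that
\begin{equation}\label{eq:stieltjes}
g(w)=\int\frac{\dd\sigma(x)}{w+x},\qquad w\ge0.
\end{equation}
Its moments are
\begin{equation}\label{eq:moments}
\int x^{k-2}\dd\sigma(x)=\frac2{\pi k}\int_0^\infty\tr\bigl[(G_s\bS)^k\bigr]\dd s,\qquad k\ge2.
\end{equation}
\end{theorem}

\begin{proof}
We first continue the cross term of $g$ to $w\in\mathbb C\setminus[-1,0]$. Call a unit complex number $\zeta$ admissible for $w$ if $\Re(\bar\zeta w)>0$ and $\Re(\bar\zeta(w+1))>0$. The admissible numbers form a nonempty open arc. For such a $\zeta$, write
\[
A_i=\Sigma_i+wQ=(w+1)\Sigma_i+w(Q-\Sigma_i),\qquad B_i=\bar\zeta A_i .
\]
Then $\Re(v^*B_iv)>0$ for every $v\ne0$. The product $B_0B_1$ has no eigenvalue in $(-\infty,0]$. Indeed, if $B_0B_1v=-tv$ with $t\ge0$ and $v\neq0$, then $u=B_1v$ is nonzero and $u^*B_0u=-t\,\overline{v^*B_1v}$ has nonpositive real part, a contradiction. We may therefore define
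\[
h(w)=\zeta\tr(B_0B_1)^{1/2}
\]
with the principal square root. This number is a sum of square roots of the eigenvalues of $A_0A_1$, so it has finitely many possible values. It is continuous in $\zeta$ and hence independent of $\zeta$. Since $\zeta$ can be held fixed locally in $w$, the function $h$ is holomorphic on $\mathbb C\setminus[-1,0]$.

The choice $\zeta=\mathrm i$ shows that $\Im h(w)>0$ when $\Im w>0$. The choices $\zeta=\pm1$ show that $h$ is real on $\R\setminus[-1,0]$. By Nevanlinna's representation theorem and Stieltjes inversion~\cite[Section~V.4]{Bhatia}, a function with these properties has the form
\begin{equation}\label{eq:nevanlinna}
2h(w)=a+bw-\int_{[0,1]}\frac{\dd\sigma(x)}{w+x}
\end{equation}
with real $a,b$ and a finite measure $\sigma\ge0$.

To identify $a$, $b$ and the moments, let $w>1$ be real, so that $h(w)=\tr(A_0A_1)^{1/2}$. We use the identities
\[
\sqrt y=\frac1\pi\int_0^\infty\log(1+y/s^2)\dd s,\qquad
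\det(G_s^{-1}+w^{-1}\bS)=\det(s^2I+w^{-2}A_0A_1),
\]
and $\det G_s^{-1}=\det(s^2I+Q^2)$. They give
\[
\frac{h(w)}w-\tr Q=\frac1\pi\int_0^\infty\log\det(I+w^{-1}G_s\bS)\dd s .
\]
Expand the logarithm in powers of $w^{-1}$. The first coefficient is $\tr[Q(Q^2+s^2I)^{-1}(\Sigma_0+\Sigma_1)]$, whose integral is $\frac\pi2\tr(\Sigma_0+\Sigma_1)$. By \eqref{eq:Gnorm}, the remaining series can be integrated termwise. Thus
\[
2h(w)=\tr(A_0+A_1)-\sum_{k\ge2}(-1)^kw^{1-k}\frac2{\pi k}\int_0^\infty\tr\bigl[(G_s\bS)^k\bigr]\dd s .
\]
Comparison with \eqref{eq:nevanlinna} gives $a+bw=\tr(A_0+A_1)$ and \eqref{eq:moments}. Since $g(w)=\tr(A_0+A_1)-2h(w)$ for $w>0$, we obtain \eqref{eq:stieltjes} for these $w$. Monotone convergence extends it to $w=0$, and $g(0)<\infty$ excludes an atom at the origin.
\end{proof}

\begin{remark}
For $p=1$, $Q=1$ and variances $a<b$, the measure $\sigma$ has density $\frac2\pi\sqrt{(x-a)(b-x)}$ on $[a,b]$. Its mass is $(b-a)^2/4$, in agreement with \eqref{eq:moments}. In general, no two of $\Sigma_0,\Sigma_1,Q$ need commute.
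\end{remark}

The next lemma controls the part of $\int x^{-1}\dd\sigma$ that comes from small $x$.

\begin{lemma}[Loss under common smoothing]\label{lem:smooth}
If $0\prec\Sigma_i\preceq Q\preceq\Lambda(\Sigma_0+\Sigma_1)+tI$ with $\Lambda,t\ge0$, then
\[
0\le D-g(w)\le4\sqrt{wD(\Lambda D+tp)},\qquad w\ge0 .
\]
\end{lemma}

\begin{proof}
Put $Q'=\Lambda(\Sigma_0+\Sigma_1)+tI$. By \eqref{eq:subadd},
\[
d_B^2(\Sigma_0+wQ',\Sigma_1+wQ')\le g(w)\le D,\qquad
d_B^2\bigl(\Sigma_i+wQ',(1+2w\Lambda)\Sigma_i\bigr)\le w(\Lambda D+tp).
\]
The triangle inequality gives $\sqrt{g(w)}\ge\sqrt D-2\sqrt{w(\Lambda D+tp)}$. Now use $D-g(w)\le2\sqrt D\,(\sqrt D-\sqrt{g(w)})$.
\end{proof}

\section{Relative-error estimation}\label{sec:upper}

\subsection{Polynomial estimator}

Fix a matrix $Q\succ0$, known to the estimator. Pair $n$ observations from each population to obtain independent vectors $y_1,\dots,y_n\sim\N(0,\bS)$ in $\R^{2p}$. For $2\le k\le K\le n/2$, define the cycle statistic
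\[
V_k(s)=\frac{(n-k)!}{n!}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\tr\bigl(y_{j_1}y_{j_1}^\top G_s\cdots y_{j_k}y_{j_k}^\top G_s\bigr).
\]
Let $T_K$ be the Chebyshev polynomial of the first kind. Define the coefficients $a_k$ and the estimator $\widehat D$ by
\begin{equation}\label{eq:estimator}
f_K(x):=\frac{1-T_K(1-2x)}{2K^2x}=1-\sum_{k=2}^Ka_kx^{k-1},\qquad
\widehat D=\sum_{k=2}^K\frac{2a_k}{\pi k}\int_0^\infty V_k(s)\dd s .
\end{equation}
The integrals converge because $G_s$ is bounded and $\|G_s\|\le1/s$.

\begin{proposition}[Bias and variance]\label{prop:estimator}
Let $\Sigma_0,\Sigma_1\in\Scal_0$ and $\Sigma_i\preceq Q\preceq\Lambda(\Sigma_0+\Sigma_1)+tI$ with $\Lambda,t\ge0$. Then $0\le\E\widehat D\le D$, and
\[
D-\E\widehat D\le\frac8K\sqrt{D(\Lambda D+tp)},\qquad
\sqrt{\Var\widehat D}\le\Gamma^K,\qquad\Gamma:=24\sqrt{1+2p/n}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cycle} with $B=\bS^{1/2}G_s\bS^{1/2}$. Together with \eqref{eq:Gnorm}, it shows that $V_k(s)$ has mean $\tr[(G_s\bS)^k]$ and standard deviation at most $(\Gamma/6)^k\min\{1,s^{-k}\}$. All roots of $T_K(1-2x)$ are positive, so its coefficients alternate in sign and $\sum_k|a_k|\le T_K(3)\le6^K$. Since $\frac2{\pi k}\int_0^\infty\min\{1,s^{-k}\}\dd s\le1$, Minkowski's inequality gives the variance bound.

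Theorem~\ref{thm:stieltjes} gives
\[
D=\int\frac{\dd\sigma(x)}x,\qquad D-\E\widehat D=\int f_K(x)\frac{\dd\sigma(x)}x .
\]
For $x=\sin^2\varphi$, we have $f_K(x)=\sin^2(K\varphi)/(K^2\sin^2\varphi)$. Hence, with $w=K^{-2}$,
\[
0\le f_K(x)\le\min\{1,w/x\}\le\frac{2w}{w+x},\qquad0<x\le1 .
\]
As $\sigma\ge0$, this yields $0\le\E\widehat D\le D$ and $D-\E\widehat D\le2(D-g(w))$. Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\begin{corollary}[Transfer to the mass]\label{cor:transfer}
In the setting of Proposition~\ref{prop:estimator}, suppose that $\Lambda D+tp\le\kappa(D+\tau)$. Then $\widehat M=\exp\{-\max(\widehat D,0)/(2\tau)\}$ satisfies
\[
\E|\widehat M-M_\tau|\le\frac{16\sqrt\kappa}K+\frac{\Gamma^K+2}\tau .
\]
\end{corollary}

\begin{proof}
Put $y=D/(2\tau)$, $\bar y=\E\widehat D/(2\tau)$ and $\eta=8\sqrt\kappa/K$. Then $0\le\bar y\le y$ and $y-\bar y\le\eta(y+1)$. If $\eta\le1/2$, then
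\[
0\le e^{-\bar y}-e^{-y}\le\eta(y+1)e^{(1-y)/2}\le2\eta .
\]
For $\eta>1/2$ the bound $2\eta$ is trivial. Moreover, $\E|\widehat M-e^{-\bar y}|\le\Gamma^K/(2\tau)$, and $|e^{-y}-M_\tau|\le2/\tau$ by Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Pooled preconditioning}

The choice $Q=I$ allows $\kappa=p/\tau$. To make $\kappa$ bounded, we need a matrix $Q$ adapted to $\Sigma_0+\Sigma_1$. The pooled sample covariance need not be comparable to this sum, since its two parts have different laws. It is comparable, however, once a ridge of size $D/p$ is added to both. The size of the ridge can be selected from the data.

\begin{proposition}[Pooled preconditioner]\label{prop:precondition}
Assume \eqref{eq:regime} with $\varrho>1$. There are $\delta=\delta(c_0,c_1)>0$ and an almost surely positive-definite matrix $Q$, computed without using the last $\lfloor\delta p\rfloor$ observations of either sample, with the following property. For all $\Sigma_0,\Sigma_1\succ0$, with probability at least $1-Ce^{-p/C}$,
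\begin{equation}\label{eq:precondition}
\Sigma_0+\Sigma_1\preceq Q\preceq C\Bigl(\Sigma_0+\Sigma_1+\frac DpI\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\delta\in(0,1)$ with $\varrho>1+6\delta$ and $1/c_i>4\delta$, and put $k=\lfloor\delta p\rfloor$. Split sample $i$ into batches of sizes $n_i'=n_i-2k$, $k$ and $k$. For large $p$,
\[
n_i'\ge2\delta p,\qquad n_0'+n_1'\ge(1+2\delta)p .
\]
We use the following bound~\cite[Theorem~II.13]{DS}. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-r,\sqrt a+\sqrt b+r]$ with probability at least $1-2e^{-r^2/2}$. Each of the finitely many events used below consequently fails with probability at most $Ce^{-p/C}$. Write $\Sigma=\Sigma_0+\Sigma_1$.

\emph{The first batches.} Let $F_0,F_1$ attain the minimum in \eqref{eq:factor}. The data matrices of the first batches are $X_i=Z_iF_i$, where the $Z_i$ are independent $n_i'\times p$ standard Gaussian matrices. Set $S=p^{-1}(X_0^\top X_0+X_1^\top X_1)$. Since $\|Z_i\|\le C\sqrt p$, we have $S\preceq C\Sigma$.

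Let $V$ be the span of $k$ leading left singular vectors of $F_0-F_1$, and let $\Pi$ be the orthogonal projection onto $V$. We claim that
\begin{equation}\label{eq:injective}
|u|^2+|u_0|^2+|u_1|^2\le\frac Cp\sum_{i=0}^1|Z_i(u+u_i)|^2
\qquad\text{for all }u\in V^\perp,\ u_0,u_1\in V .
\end{equation}
The restrictions of $Z_i$ to $V$ and to $V^\perp$ are independent. Condition on the restrictions to $V$, and project $Z_i(u+u_i)$ onto $(Z_iV)^\perp$. This removes $u_i$. The two projections together act on $u$ as a standard Gaussian matrix of size $(n_0'+n_1'-2k)\times(p-k)$. That matrix has at least $\delta p$ more rows than columns, so its least singular value is at least $\sqrt p/C$. This bounds $|u|^2$ by the right side of \eqref{eq:injective}. Next, $n_i'\ge2k$ gives
\[
\sqrt p\,|u_i|/C\le|Z_iu_i|\le|Z_i(u+u_i)|+C\sqrt p\,|u|,
\]
which proves the claim.

For $v\in\R^p$, put $u=(I-\Pi)F_0v$, $u_i=\Pi F_iv$ and $e=(I-\Pi)(F_0-F_1)v$. Then
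\[
F_0v=u+u_0,\qquad F_1v=u+u_1-e,\qquad |e|^2\le\frac D{k+1}|v|^2 .
\]
By \eqref{eq:injective} and $\|Z_1\|\le C\sqrt p$, we get $v^\top\Sigma v\le C(v^\top Sv+|e|^2)$. Thus, for a constant $C_1$,
\begin{equation}\label{eq:pooled}
\Sigma\preceq C_1\bigl(S+(D/p)I\bigr).
\end{equation}

\emph{The second batches.} Let $S'$ be the sum of the sample covariances of the two second batches. Then $S'\preceq C_2\Sigma$ for a constant $C_2$. With $C_3=C_1C_2$, define
\[
\widehat t=\max\{0,\lambda_{\max}(S'/C_3-S)\},\qquad Q=2C_3(S+\widehat tI).
\]
This matrix is almost surely positive definite, because $n_0'+n_1'\ge p$. Inequality \eqref{eq:pooled} gives $\widehat t\le D/p$, and the upper bound in \eqref{eq:precondition} follows.

For the lower bound, let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma-2C_3S$. It depends only on the first batches, so $v^\top S'v\ge\frac12v^\top\Sigma v$ except with exponentially small probability. Therefore
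\[
\lambda_{\max}(\Sigma-2C_3S)\le2v^\top(S'-C_3S)v\le2C_3\widehat t,
\]
which says that $\Sigma\preceq Q$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \eqref{eq:regime}. Let $\tau\ge1$, $0\le\lambda\le1/2$ and $\tau'=\min\{\tau,p\}$. Then
\begin{equation}\label{eq:upper1}
\Risk_p(\tau,\lambda)\lesssim\frac1{\sqrt{\lambda+\tau'/p}\,\log(2\tau')} .
\end{equation}
If $\varrho>1$, then also
\begin{equation}\label{eq:upper2}
\Risk_p(\tau,\lambda)\lesssim\frac1{\log(2\tau')} .
\end{equation}
\end{theorem}

\begin{proof}
In both cases we use $n\asymp p$ pairs, so $\Gamma$ is bounded. Take $K=\lfloor\log\tau'/(2\log\Gamma)\rfloor$. If $K<2$, then $\tau'$ is bounded and both claims follow from $\Risk_p\le1/2$. Otherwise $\Gamma^K\le\sqrt{\tau'}$, and for $\kappa\ge1$ the bound in Corollary~\ref{cor:transfer} is at most $C\sqrt\kappa/\log(2\tau')$.

For \eqref{eq:upper1}, take $n=\min_in_i$ and $Q=I$. We may use $(\Lambda,t)=(0,1)$ and, if $\lambda>0$, also $(\Lambda,t)=(1/\lambda,0)$. Hence $\kappa=1/\max\{\lambda,\tau'/p\}$ is allowed.

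For \eqref{eq:upper2}, take $Q$ from Proposition~\ref{prop:precondition} and compute $\widehat D$ from the unused observations. On the event \eqref{eq:precondition}, Corollary~\ref{cor:transfer} applies conditionally on $Q$ with $\Lambda=C$, $t=CD/p$ and $\kappa=2C$. The estimator itself does not use $\Lambda$ or $t$. The complementary event contributes at most $Ce^{-p/C}$.
\end{proof}

\section{Indistinguishable covariance pairs}\label{sec:lower}

Consider two priors on $\Scal_\lambda\times\Scal_\lambda$, indexed by $e=0,1$. Let $\mathbb P_e$ be the resulting law of the data, and let $\E_e$ denote expectation over the prior and the data. For real numbers $u_0,u_1$,
\begin{equation}\label{eq:lecam}
\Risk_p(\tau,\lambda)\ge\frac{|u_0-u_1|}2\bigl(1-\TV(\mathbb P_0,\mathbb P_1)\bigr)-\frac12\sum_{e=0}^1\E_e|M_\tau-u_e| .
\end{equation}
This form of Le Cam's inequality follows by integrating $|\widehat M-u_0|+|\widehat M-u_1|\ge|u_0-u_1|$ against $\mathbb P_0\wedge\mathbb P_1$.

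\subsection{Haar-rotated mixtures}

Fix $1\le m<p$ and $a\in(0,1]$, and put $d=p-m$. Let $\beta_0,\beta_1$ be finitely supported probability measures on $(0,1]$. Under prior $e$, draw $b_1,\dots,b_m$ independently from $\beta_e$, draw an independent Haar orthogonal matrix $U$, and set
\begin{equation}\label{eq:pair}
\Sigma_0=U(I_d\oplus aI_m)U^\top,\qquad
\Sigma_1=U\bigl(I_d\oplus\diag(b_1,\dots,b_m)\bigr)U^\top .
\end{equation}
The two matrices commute, and $D=\sum_{j=1}^m(\sqrt a-\sqrt{b_j})^2$.

\begin{proposition}[Hiding behind a shared eigenspace]\label{prop:hide}
Put $N=n_0+n_1$ if $a<1$, and $N=n_1$ if $a=1$. Suppose that $N\le(1-\delta)d$ and $\delta d\ge2$ for some $\delta\in(0,1)$. If $\beta_0$ and $\beta_1$ have the same moments up to order $K\le d$, then
\[
\TV(\mathbb P_0,\mathbb P_1)\le2m\,\delta^{-1/2}e^{-\delta K/6}.
\]
\end{proposition}

\begin{proof}
We change the laws of $b_1,\dots,b_m$ from $\beta_0$ to $\beta_1$ one at a time and bound the effect of each change. At every stage the stacked data matrix is $YU^\top$, where $Y$ has independent columns. The first $d$ columns are standard Gaussian. Given $b_j$, column $d+j$ is Gaussian with covariance $aI_{n_0}\oplus b_jI_{n_1}$.

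At step $j$, let $Y_1$ consist of the first $d$ columns and column $d+j$, and let $Y_2$ consist of the others. By Haar invariance, the data have the law of $[Y_1O,\,Y_2]U^\top$, where $O$ is an independent Haar orthogonal matrix of size $d+1$. The pair $(Y_2,U)$ is independent of $Y_1O$, and its law does not change at this step. It therefore suffices to compare the two laws of $Y_1O$.

Given $O$ and $b_j=b$, the matrix $Y_1O$ has $n_0$ rows with covariance $I-(1-a)uu^\top$ and $n_1$ rows with covariance $I-(1-b)uu^\top$. Here $u^\top$ is the last row of $O$, which is uniform on the unit sphere of $\R^{d+1}$. Let $L_{u,b}$ be the likelihood ratio of this conditional law with respect to a standard Gaussian matrix. For centered Gaussian densities and $0\preceq A,B\prec I$, direct integration gives $\int\phi_{I-A}\phi_{I-B}/\phi_I=\det(I-AB)^{-1/2}$. In $L^2$ of the standard Gaussian law, we thus have
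\begin{equation}\label{eq:overlap}
\langle L_{u,b},L_{u',b'}\rangle=\bigl(1-(1-a)^2T\bigr)^{-n_0/2}\bigl(1-(1-b)(1-b')T\bigr)^{-n_1/2},\qquad T=(u^\top u')^2 .
\end{equation}
Let $L_e$ be the average of $L_{u,b}$ over $u$ and $b\sim\beta_e$. Put $\Delta_l=\int(1-b)^l\dd(\beta_0-\beta_1)(b)$, so that $|\Delta_l|\le1$ and $\Delta_l=0$ for $l\le K$. With $(x)_l$ the rising factorial and $u,u'$ independent,
\[
\|L_0-L_1\|_2^2=\E\Bigl[\bigl(1-(1-a)^2T\bigr)^{-n_0/2}\sum_{l>K}\frac{(n_1/2)_l}{l!}\Delta_l^2T^l\Bigr].
\]
The expression in brackets is a power series in $T$ with nonnegative coefficients. They vanish through degree $K$ and are bounded by the corresponding coefficients of $(1-T)^{-N/2}$. Since $\E T^l=(1/2)_l/((d+1)/2)_l$ and $(1/2)_l\le l!$,
\[
\|L_0-L_1\|_2^2\le\sum_{l>K}r_l,\qquad r_l=\prod_{i=0}^{l-1}\frac{N+2i}{d+1+2i}.
\]
Each of the first $K$ factors is at most $1-\delta/3$. The identity $(d-1-N)r_l=(d-1+2l)r_l-(d+1+2l)r_{l+1}$ telescopes to give
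\[
\sum_{l>K}r_l\le\frac{(N+2K)\,r_K}{d-1-N}\le\frac6\delta e^{-\delta K/3}.
\]
One step changes the law by at most $\frac12\|L_0-L_1\|_2$ in total variation. Summing over the $m$ steps proves the claim.
\end{proof}

The pooled sample size enters through the product in \eqref{eq:overlap}. When $d$ exceeds $n_0+n_1$ by a fixed factor, both populations may have arbitrarily small variance in the hidden directions.

\subsection{Moment-matched spectra}

We need two laws with the same first $K$ moments. One should lie very close to a small point mass $\eps$, on the scale of $\eps$ itself, while the other should have a large atom at zero.

\begin{lemma}[Matched laws near the origin]\label{lem:priors}
Let $K\ge2$ be an integer, $0<\theta\le1/4$ and $\eps=\theta/K^2$. There are finitely supported probability measures $\xi_0,\xi_1$ on $[0,1]$, with the same moments up to order $K$, such that
\begin{equation}\label{eq:priors}
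\int|x-\eps|\dd\xi_0\le\frac{14\theta^2}{K^2},\qquad \xi_1(\{0\})\ge\frac16,\qquad\int x\dd\xi_e\le\frac2{K^2}.
\end{equation}
If $\theta=1/4$, $B\ge1$ and $0\le z\le B/K^2$, then also
\begin{equation}\label{eq:sqrtgap}
\int\sqrt{z+x}\,\dd(\xi_0-\xi_1)(x)\gtrsim_B\frac1K .
\end{equation}
\end{lemma}

\begin{proof}
Put $x_j=j^2/K^2$ for $1\le j\le K$, and define
\[
\Phi(x)=\prod_{j=1}^K\Bigl(1-\frac x{x_j}\Bigr),\qquad\omega(x)=x(x-\eps)(x-2\eps)\Phi(x).
\]
Let $\xi$ be the signed measure with weight $\eps^2/\omega'(x)$ at each zero $x$ of $\omega$. The partial fraction expansion of $1/\omega$ gives
\begin{equation}\label{eq:J}
J(t):=\int\frac{\dd\xi(x)}{t+x}=\frac{\eps^2}{t(t+\eps)(t+2\eps)\Phi(-t)}>0,\qquad t>0 .
\end{equation}
Since $J(t)=O(t^{-K-3})$ at infinity, the moments of $\xi$ of orders $0,\dots,K+1$ vanish.

The weights at $0$, $\eps$ and $2\eps$ are $1/2$, $-1/\Phi(\eps)$ and $1/(2\Phi(2\eps))>0$. Here $1\ge\Phi(\eps)\ge1-\theta\pi^2/6\ge1/2$. At the other nodes,
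\[
x_j|\Phi'(x_j)|=\prod_{i\ne j}\Bigl|1-\frac{j^2}{i^2}\Bigr|=\frac{(K-j)!\,(K+j)!}{2(K!)^2}\ge\frac12,\qquad
(x_j-\eps)(x_j-2\eps)\ge\frac{x_j^2}4,
\]
so $|\xi(\{x_j\})|\le8\theta^2/j^4$. The positive and negative parts of $\xi$ have a common mass $Z$. The bounds on the negative part give $1\le Z\le3$. Set $\xi_0=\xi^-/Z$ and $\xi_1=\xi^+/Z$. Then $\xi_1(\{0\})\ge1/6$, and
\[
\int|x-\eps|\dd\xi_0\le\sum_{j=1}^K\frac{8\theta^2}{j^4}x_j\le\frac{14\theta^2}{K^2}.
\]
The common mean is at most $(\theta+14\theta^2)/K^2\le2/K^2$. This proves \eqref{eq:priors}.

The formula $\sqrt y=\frac1\pi\int_0^\infty\bigl(1-\frac t{t+y}\bigr)t^{-1/2}\dd t$ gives
\[
\int\sqrt{z+x}\,\dd(\xi_0-\xi_1)=\frac1{\pi Z}\int_0^\infty\sqrt t\,J(t+z)\dd t .
\]
The integrand is positive. For $K^{-2}\le t\le2K^{-2}$ we have $\Phi(-t-z)\le e^{2(B+2)}$, so \eqref{eq:J} gives $J(t+z)\gtrsim_BK^2$ when $\theta=1/4$. Integration over this interval proves \eqref{eq:sqrtgap}.
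\end{proof}

\subsection{Minimax lower bounds}

Define
\begin{equation}\label{eq:Xi}
\Xi_p(\tau,\lambda)=\Bigl(\lambda+\frac\tau p\Bigr)\log^2(2\tau).
\end{equation}
When $\varrho<1$ and $\Xi_p$ is small, the data cannot distinguish pairs that transport almost all of their mass from pairs that transport almost none.

\begin{theorem}[Asymptotically trivial risk]\label{thm:half}
Assume \eqref{eq:regime} with $\varrho<1$. If $\tau_p\ge1$, $0\le\lambda_p\le1/2$ and $\Xi_p(\tau_p,\lambda_p)\to0$, then $\Risk_p(\tau_p,\lambda_p)\to1/2$.
\end{theorem}

\begin{proof}
We drop the index $p$ from $\tau_p$ and $\lambda_p$. Choose $\delta\in(0,1/2)$ with $\varrho<(1-\delta)^2$. For large $p$, the size conditions of Proposition~\ref{prop:hide} then hold whenever $m,K\le\delta p$. Fix $\theta\in(0,1/4]$ and set
\[
K=\lceil A\log(2\tau)\rceil,\qquad\eps=\theta/K^2,\qquad m=\lceil\theta^{-3/2}\tau K^2\rceil .
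\]
We have $\tau\le e^{K/A}$ and $K\ge A\log2$. Hence $A=A(\theta,\delta)$ can be chosen so that $K\ge2$ and $2m\delta^{-1/2}e^{-\delta K/6}\le\theta$ for every $\tau\ge1$. The assumption $\Xi_p\to0$ gives $\lambda\le\eps$ and $K\le m\le\delta p$ for large $p$.

Use the priors \eqref{eq:pair} with $a=3\eps/2$, and let $\beta_e$ be the law of $b=\eps+x/2$ for $x\sim\xi_e$. Both covariances lie in $\Scal_\lambda$. Proposition~\ref{prop:hide} gives $\TV(\mathbb P_0,\mathbb P_1)\le\theta$.

Since $(\sqrt a-\sqrt b)^2\le|a-b|=|x-\eps|/2$, Lemmas~\ref{lem:compare} and~\ref{lem:priors} give
\[
\E_0(1-M_\tau)\le\frac{\E_0D}{2\tau}\le\frac{7m\theta^2}{2\tau K^2}\le7\sqrt\theta .
\]
Under prior $1$, the summands of $D$ are independent. With probability at least $1/6$, each equals $(\sqrt{3/2}-1)^2\eps\ge\eps/20$. Since $M_\tau\le e^{-D/(10\tau)}$ by Lemma~\ref{lem:compare},
\[
\E_1M_\tau\le\Bigl(1-\frac\eps{2400\,\tau}\Bigr)^m\le\exp\Bigl(-\frac1{2400\sqrt\theta}\Bigr).
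\]
Apply \eqref{eq:lecam} with $u_0=1$ and $u_1=0$. Letting $p\to\infty$ and then $\theta\downarrow0$ gives $\liminf\Risk_p\ge1/2$.
\end{proof}

\begin{proposition}[Quantitative lower bounds]\label{prop:lower}
Assume \eqref{eq:regime}, and let $1\le\tau\le p$, $0\le\lambda\le1/2$ and $B\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item At all aspect ratios, $\Risk_p(\tau,\lambda)\gtrsim1/\tau$.
\item If $\max_ic_i>1$ and $\lambda\log^2(2\tau)\le B$, then $\Risk_p(\tau,\lambda)\gtrsim_B1/\log(2\tau)$.
\item If $\varrho<1$ and $\lambda\log^2(2\tau)\le B$, then $\Risk_p(\tau,\lambda)\gtrsim_B\min\{1,\sqrt{p/\tau}/\log(2\tau)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Sigma_0=I$. Compare $\Sigma_1=I$ with $\Sigma_1=I-huu^\top$, where $u$ is uniform on the unit sphere of $\R^p$ and $h=\frac12\min\{1,\sqrt{p/n_1}\}$. The calculation leading to \eqref{eq:overlap} gives
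\[
\chi^2(\mathbb P_1\mid\mathbb P_0)=\sum_{l\ge1}h^{2l}\frac{(n_1/2)_l(1/2)_l}{l!\,(p/2)_l}\le\sum_{l\ge1}4^{-l}=\frac13,
\]
so $\TV(\mathbb P_0,\mathbb P_1)\le1/2$. The first mass is $1$. The second does not depend on $u$ and is at most $e^{-h^2/(40\tau)}$, because $D\ge h^2/4$. Now apply \eqref{eq:lecam}.

(ii), (iii) By (i), we may assume that $\tau$ exceeds a large constant depending on $B,c_0,c_1$. In case (ii), assume by symmetry that $c_1>1$, and choose $\delta\in(0,1/2)$ with $1/c_1<(1-\delta)^2$. In case (iii), choose it with $\varrho<(1-\delta)^2$. Put $K=\lceil A\log(2\tau)\rceil$, where $A=A(\delta)$ is so large that $K\ge2$ and $2\tau K^2\delta^{-1/2}e^{-\delta K/6}\le1/2$. Set
\[
\ell=\max\{\lambda,K^{-2}\},\qquad
a=\begin{cases}1&\text{in case (ii)},\\ \max\{\tau/p,\ell\}&\text{in case (iii)},\end{cases}
\qquad m=\lfloor\delta\tau/a\rfloor .
\]
Then $\ell\lesssim_BK^{-2}$ and $\delta\tau/(2a)\le m\le\min\{\delta p,\tau K^2\}$. Take $\theta=1/4$ in Lemma~\ref{lem:priors}, and let $\beta_e$ be the law of $b=\ell+x/2$ for $x\sim\xi_e$. The covariances \eqref{eq:pair} lie in $\Scal_\lambda$, and Proposition~\ref{prop:hide} gives $\TV(\mathbb P_0,\mathbb P_1)\le1/2$.

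Since $\E_eb\le\ell+K^{-2}\le2a$, we have $\E_eD\le3ma\le3\tau$. The summands of $D$ are independent and lie in $[0,1]$, so also $\Var_eD\le3\tau$. Put $u_e=\exp\{-\E_eD/(2\tau)\}$. Lemma~\ref{lem:compare} gives
\[
\E_e|M_\tau-u_e|\le\frac2\tau+\frac{\sqrt{3\tau}}{2\tau}\le\frac3{\sqrt\tau}.
\]
The means of $b$ under the two priors agree. By \eqref{eq:sqrtgap} with $z=2\ell$,
\[
\E_1D-\E_0D=2m\sqrt a\,\bigl(\E_0\sqrt b-\E_1\sqrt b\bigr)\gtrsim_B\frac\tau{K\sqrt a}.
\]
Hence $u_0-u_1\gtrsim_B1/(K\sqrt a)\ge1/K$. For large $\tau$ this dominates $\tau^{-1/2}$, and \eqref{eq:lecam} gives $\Risk_p\gtrsim_B1/(K\sqrt a)$. Substituting the two values of $a$ proves (ii) and (iii).
\end{proof}

\section{Minimax penalty-scaling regimes}\label{sec:phase}

\subsection{Consistency thresholds}

\begin{theorem}[Minimax phase diagram]\label{thm:phase}
Assume \eqref{eq:regime}, and let $\tau_p\ge1$ and $0\le\lambda_p\le1/2$.
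\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $\varrho>1$, then $\Risk_p(\tau_p,\lambda_p)\to0$ if and only if $\tau_p\to\infty$.
\item If $\varrho<1$, then $\Risk_p(\tau_p,\lambda_p)\to0$ if and only if $\Xi_p(\tau_p,\lambda_p)\to\infty$.
\end{enumerate}
The condition $\Xi_p\to\infty$ is sufficient for every $\varrho$.
\end{theorem}

\begin{proof}
Sufficiency in (i) follows from \eqref{eq:upper2}. If $\tau_p$ is bounded along a subsequence, Proposition~\ref{prop:lower}(i) bounds the risk away from zero there.

For every $\varrho$, inequality \eqref{eq:upper1} gives $\Risk_p\lesssim\max\{\Xi_p^{-1/2},1/\log p\}$. Conversely, suppose that $\varrho<1$ and that $\Xi_p\le B$ along a subsequence, with $B\ge1$. On this subsequence we eventually have $\tau_p\le p$, $\lambda_p\log^2(2\tau_p)\le B$ and $\sqrt{p/\tau_p}/\log(2\tau_p)\ge B^{-1/2}$. Proposition~\ref{prop:lower}(iii) again bounds the risk away from zero.
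\end{proof}

\begin{corollary}[The scale $p/\log^2p$]\label{cor:scale}
Assume \eqref{eq:regime} with $\varrho<1$, and let $\tau_p\ge1$ and $0\le\lambda_p\le1/2$ with $\lambda_p=O(\log^{-2}p)$. Then $\Risk_p(\tau_p,\lambda_p)\to0$ if and only if $\tau_p\log^2p/p\to\infty$. If $\tau_p\log^2p/p\to0$ and $\lambda_p\log^2p\to0$, then $\Risk_p(\tau_p,\lambda_p)\to1/2$.
\end{corollary}

\begin{proof}
If $\tau_p\log^2p/p\to\infty$, then $\log(2\tau_p)\gtrsim\log p$ eventually, so $\Xi_p\to\infty$. Whenever $\tau_p\le p$, we have $\Xi_p\lesssim(\lambda_p+\tau_p/p)\log^2p$. The claims now follow from Theorems~\ref{thm:phase} and~\ref{thm:half}.
\end{proof}

\begin{remark}[The boundary curve]\label{rem:boundary}
When $\varrho=1$, the aspect ratios do not determine the answer. Fix such a pair $(c_0,c_1)$, and take $\lambda=0$ and $\tau_p=p^\alpha$ with $0<\alpha<1$. For each $j\ge2$, the sample sizes $n_i=\lfloor(1\pm1/j)p/c_i\rfloor$ give limiting risk $0$ with the plus sign and $1/2$ with the minus sign. Letting $j$ grow sufficiently slowly with $p$ preserves both limits and restores $p/n_i\to c_i$.
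\end{remark}

\subsection{Rates in the rank-deficient regime}

\begin{theorem}[Minimax rates]\label{thm:rates}
Assume \eqref{eq:regime} with $\max_ic_i>1$ and $\varrho\ne1$. For all sufficiently large $p$, uniformly over $1\le\tau\le p$,
\[
\Risk_p(\tau,0)\asymp
\begin{cases}
\dfrac1{\log(2\tau)},&\varrho>1,\\[2.5ex]
\min\Bigl\{1,\dfrac{\sqrt{p/\tau}}{\log p}\Bigr\},&\varrho<1 .
\end{cases}
\]
The minimax risk for the value $\mathcal U_\tau$ under absolute loss is $2\tau\,\Risk_p(\tau,0)$.
\end{theorem}

\begin{proof}
For $\varrho>1$, combine \eqref{eq:upper2} with Proposition~\ref{prop:lower}(ii). For $\varrho<1$, inequality \eqref{eq:upper1}, the bound $\Risk_p\le1/2$ and Proposition~\ref{prop:lower}(iii) give the rate $\min\{1,\sqrt{p/\tau}/\log(2\tau)\}$. If $\tau\ge\sqrt p$, then $\log(2\tau)\asymp\log p$. If $\tau<\sqrt p$, both minima equal $1$ for large $p$. The last assertion follows from $\mathcal U_\tau=2\tau(1-M_\tau)$.
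\end{proof}

\begin{remark}[Limits of additive transfer]
Let $\max_ic_i>1$. By Lemma~\ref{lem:compare} and Proposition~\ref{prop:lower}(ii) at $\tau=p$, every estimator of $D$ has worst-case mean absolute error at least of order $p/\log p$ on $\Scal_0$. A Lipschitz transfer of a uniform additive bound, in the manner of~\cite[Corollary~5.9]{YZ2}, can therefore establish consistency on this class only for $\tau\gg p/\log p$. Both thresholds obtained here lie below that scale.
\end{remark}

\section{Conclusion}

For centered Gaussians with only an upper spectral bound, the pooled sample size decides how far the penalty scale of~\cite{YZ2} can be lowered. If $\varrho<1$, the possible gain is a factor of order $\log^2p$. If $\varrho>1$, every diverging penalty allows consistent estimation. A fixed positive lower spectral bound has the same effect at all aspect ratios.

We have not determined the transition window around $n_0+n_1=p$. For $\max_ic_i\le1$, and for fixed $\lambda>0$, our bounds give the consistency threshold but not the rate. Penalties of different orders and the running time of the estimator \eqref{eq:estimator} are also left open.

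\appendix
\section{Variance of the cycle statistics}\label{app:variance}

The error bound in~\cite[Theorem~1]{KV1} covers general entry distributions and contains a factor $k^{3k}$. To take $K$ of order $\log\tau$, we need a bound that is exponential in $k$ and allows a nonsymmetric matrix. For Gaussian vectors it follows from Wick's formula.

\begin{lemma}\label{lem:cycle}
Let $z_1,\dots,z_n$ be independent $\N(0,I_q)$ vectors, let $B\in\R^{q\times q}$, and let $1\le k\le n/2$. The statistic
\[
V=\frac{(n-k)!}{n!}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\tr\bigl(z_{j_1}z_{j_1}^\top B\cdots z_{j_k}z_{j_k}^\top B\bigr)
\]
satisfies $\E V=\tr B^k$ and $\sqrt{\Var V}\le\bigl(4\|B\|\sqrt{1+q/n}\bigr)^k$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\|B\|\le1$. Write $z_jz_j^\top=I+Y_j$ and expand the product. This gives $V=\tr B^k+\sum_SV_S$, where $S\subset\{1,\dots,k\}$ runs over the nonempty sets of positions at which $Y$ is chosen. For $|S|=l$,
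\[
V_S=\frac{(n-l)!}{n!}\sum_{j_1,\dots,j_l\ \mathrm{distinct}}H(j_1,\dots,j_l),\qquad
H(j_1,\dots,j_l)=\tr(Y_{j_1}B_1\cdots Y_{j_l}B_l),
\]
where $B_1,\dots,B_l$ are powers of $B$. The summands are centered, and summands with different index sets are uncorrelated. Hence
\[
\E V_S^2=\frac{(n-l)!}{n!}\,W,\qquad W=\sum_{\psi\in\mathfrak S_l}\E\bigl[H(1,\dots,l)H(\psi(1),\dots,\psi(l))\bigr].
\]

On $\{1,\dots,2l\}$, read cyclically, consider the perfect matchings $\mathsf a=\{\{2t-1,2t\}\}_{t\le l}$ and $\mathsf b=\{\{2t,2t+1\}\}_{t\le l}$. For $\mathbf i\in\{1,\dots,q\}^{2l}$, put $w(\mathbf i)=\prod_t(B_t)_{i_{2t},i_{2t+1}}$. Then $H(1,\dots,l)=\sum_{\mathbf i}w(\mathbf i)\prod_t(Y_t)_{i_{2t-1},i_{2t}}$. The identity $\E[Y_{ab}Y_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ gives
\[
W=\sum_\phi\sum_{\mathbf i}w(\mathbf i)\,w(\mathbf i\circ\phi),
\]
where $\phi$ runs over the permutations of $\{1,\dots,2l\}$ that preserve $\mathsf a$. The inner sum factors over the cycles of the multigraph $\mathsf b\cup\phi(\mathsf b)$. Each factor is the trace of a product of matrices $B_t$ and $B_t^\top$, so its absolute value is at most $q$.

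The multigraph $\mathsf a\cup\mathsf b$ is a single cycle. A permutation preserving both matchings is therefore determined by the image of one point, and the map $\phi\mapsto\phi(\mathsf b)$ is at most $2l$-to-one. Summing over all perfect matchings $\mathsf b'$ and using Wick's formula, we obtain
\[
W\le2l\sum_{\mathsf b'}q^{\#\mathrm{cycles}(\mathsf b\cup\mathsf b')}=2l\,\E|z_1|^{2l}=2l\prod_{j=0}^{l-1}(q+2j)\le2^l(q+n)^l .
\]
Since $n!/(n-l)!\ge(n/2)^l$, it follows that $\E V_S^2\le\{4(1+q/n)\}^k$. Minkowski's inequality over the fewer than $2^k$ sets $S$ finishes the proof.
\end{proof}

\end{document}
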